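# On the Kantorovich Constants for Broyden's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broyden's method with unit steps for systems with a Lipschitz continuous Jacobian, in the Euclidean norm. Dennis proved convergence when $a<1/3$ and $b\le(1-3a)^2/8$, where $a$ measures the error in the initial matrix and $b$ is the Kantorovich product. We prove convergence in a larger explicit region. It contains every $a<1/2$ with $b$ small enough, and $b\le1/3$ when $a=0$. We also show that the method can break down, in sufficiently high dimension, whenever $a\ge1/2$ or $b>(1-2a)(3-2a)/8$. For $a$ sufficiently close to $1/2$, this curve is the exact boundary for theorems valid in all dimensions. For $a=0$, the best constant for such theorems lies between $1/3$ and $3/8$, and so is smaller than the constant $1/2$ for Newton's method.

**1. Introduction.** Broyden's method [2] solves a system $F(x)=0$ of $N$ equations without evaluating its Jacobian $J$. This paper asks which data at the starting point guarantee that the method converges. From a vector $x_0$ and a nonsingular matrix $B_0=H_0^{-1}$, one computes

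$$s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+F(x_{k+1})s_k^T/s_k^Ts_k. \tag{1}$$

If some $x_k$ is a root, we stop and regard the sequence as constant from then on.

We use the Euclidean norm and its operator norm, and write $\bar N(x,t)$ for a closed ball. Let $F$ be continuously differentiable on an open convex set $D_0\ni x_0$. Suppose that $a\ge0$, $b>0$, $L>0$ and, for all $x,y\in D_0$,

$$\|H_0J(x_0)-I\|\le a,\qquad \|H_0(J(x)-J(y))\|\le L\|x-y\|,\qquad L\|H_0F(x_0)\|\le b. \tag{2}$$

This is the affine invariant form [10] of the hypotheses of Dennis [8], in whose notation $a=\beta\delta$, $L=\beta K$ and $b=\beta K\eta$. His Theorem 3 gives convergence if $a<1/3$, $b\le(1-3a)^2/8$, and $D_0$ contains a specified ball. A root already exists under the much weaker Kantorovich condition $a<1$, $b\le(1-a)^2/2$, again provided that $D_0$ is large enough.

Broyden, Dennis and Moré [4] proved local superlinear convergence. Lin, Ye and Zhang [13] gave explicit neighborhoods and rates, assuming a root and measuring the initial matrix error in the Frobenius norm. Semilocal theorems were developed further by Chen [7] for equations with nondifferentiable terms, and by Galperin [11] and Argyros and George [1] for regularly continuous divided differences. To our knowledge, neither the convergence region nor the counterexamples below follow from this work.

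We shall see that the decisive curve is

$$b^*(a)=(1-2a)(3-2a)/8,\qquad 0\le a\le 1/2 .$$

Theorem 1 proves convergence in an explicit region below this curve, and all the way up to the curve when $a$ is close enough to $1/2$. Theorem 2 shows that above the curve, and for $a\ge1/2$, there are problems of high dimension on which (1) fails. Some values of the resulting bounds on $b$ are as follows.

| $a$ | sufficient by [8] | sufficient by Theorem 1 | $b^*(a)$ |
|---|---|---|---|
| 0 | 1/8 | 1/3 | 3/8 |
| 0.1 | 0.06125 | 0.240 | 0.28 |
| 0.25 | 0.0078 | 0.128 | 0.15625 |
| 0.4 | none | 0.046 | 0.055 |

We do not close the gap between the last two columns except near $a=1/2$.

Section 2 contains estimates which show that the errors decrease on average, even though a single step may increase them. Section 3 contains the convergence theorem. The counterexamples of Section 4 can be read independently of Lemmas 1–4.

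**2. Bounds for the Jacobian Approximation.** Replace $x$ by $L(x-x_0)$ and $F$ by $LH_0F$. This transformation commutes with (1), so we may assume

$$x_0=0,\qquad B_0=I,\qquad L=1.$$

Put $G(x)=x-F(x)$ and $A_k=I-B_k$. The matrices $G[x,y]=\int_0^1G'(x+t(y-x))\,dt$ are symmetric in the arguments $x,y$ and satisfy

$$\|G[x,y]-G[x',y']\|\le\tfrac12(\|x-x'\|+\|y-y'\|). \tag{3}$$

Write

$$\sigma_k=\|s_k\|,\qquad u_k=s_k/\sigma_k,\qquad Q_k=I-u_ku_k^T,\qquad g_k=(G[x_k,x_{k+1}]-A_k)u_k .$$

Then $A_0=0$, and (1) gives

$$A_{k+1}=A_k+g_ku_k^T,\qquad F(x_{k+1})=-\sigma_kg_k,\qquad x_{k+1}=G(x_k)+A_ks_k. \tag{4}$$

In this section $x^*\in D_0$ is a root, $\Gamma=G'(x^*)$ and $e_k=\|x_k-x^*\|$.

*Definition.* A *reference sequence* consists of an integer $m\ge2$, matrices $T_k$ and numbers $\lambda_k>0$ such that

$$\|T_0\|\le\lambda_0,\qquad \|T_{k+1}-T_k\|\le\lambda_{k+1}-\lambda_k,$$

and such that $T_k=\Gamma$ and $\lambda_k=\lambda$ for $k\ge m$.

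Fix a reference sequence. Note that $\|\Gamma\|\le\lambda$ and

$$\|T_k-\tfrac12\Gamma\|\le\tfrac12\|T_k\|+\tfrac12\|T_k-\Gamma\|\le\lambda/2.$$

Define

$$h_k=(T_k-A_k)u_k,\qquad p_k=g_k-h_k=(G[x_k,x_{k+1}]-T_k)u_k,\qquad \nu_n^2=\lambda\sum_{j<n}\|p_j\|^2/\lambda_j .$$

In Lemmas 1–3 we assume that $x_0,\dots,x_n$ have been generated by (1) and lie in $D_0$.

The use of the projections $Q_k$ goes back to [3] and [4]. Testing the matrix error against a fixed vector is familiar from the Hilbert space theory; see [12]. The point of the first lemma is that the defects $p_j$ enter only through their squares.

**LEMMA 1.** *For every unit vector $v$ and every $k\le n$,*

$$\|(T_k-A_k)^Tv\|^2+\sum_{j<k}(v^Th_j)^2\le\lambda^2+\nu_n^2 .$$

*Proof.* Call the left side $W_k^2$. Since $T_k-A_{k+1}=(T_k-A_k)Q_k-p_ku_k^T$, we have

$$\|(T_k-A_{k+1})^Tv\|^2=\|(T_k-A_k)^Tv\|^2-(v^Th_k)^2+(v^Tp_k)^2 .$$

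Hence $W_{k+1}\le(W_k^2+\|p_k\|^2)^{1/2}+\lambda_{k+1}-\lambda_k$. For $c\ge0$, the function $(t^2+ct)^{1/2}-t$ is nondecreasing in $t>0$. Starting from $W_0\le\lambda_0$, induction therefore gives

$$W_k^2\le\lambda_k^2+\lambda_k\sum_{j<k}\|p_j\|^2/\lambda_j. \qquad\square$$

When $\lambda$ is near $1/2$, the matrices $B_k$ may be nearly singular and the steps may grow sharply. The next lemma limits how often this happens. Put $q_k=\sigma_k^2/\sigma_{k-1}^2$.

**LEMMA 2.** *Let $n\ge m$, $F(x_n)\ne0$, $\lambda<1/2$ and $\lambda^2+4\nu_n^2\le1/4$. Then $B_n$ is nonsingular, and $\|h_k\|\le1/2$ for $k\le n$. Moreover, if $\mathcal I=\{k:m<k\le n,\ q_k\ge12\}$, then*

$$\sum_{k\in\mathcal I}(q_k-6)\le3.2\,(n-1).$$

*Proof.* Lemma 1 gives $\|T_k-A_k\|\le1/2$. Thus $\|A_n\|<1$, the step $s_n$ is defined, and $\|h_k\|\le1/2$.

Let $v$ be a unit vector. We have $(v^Tg_j)^2\le\frac43(v^Th_j)^2+4\|p_j\|^2$ and $\sum_{j<n}\|p_j\|^2\le\nu_n^2$. So Lemma 1 yields, for $k\le n$,

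$$\sum_{j\le k}(v^Th_j)^2\le\tfrac14,\qquad \tfrac34\sum_{j<k}(v^Tg_j)^2+(v^Th_k)^2\le\tfrac14. \tag{5}$$

For $m<k\le n$, (1) and (4) give

$$(I-A_k)u_k=q_k^{-1/2}g_{k-1},\qquad (I-\Gamma)u_k=q_k^{-1/2}g_{k-1}-h_k. \tag{6}$$

Fix $k\in\mathcal I$, and put $y^2=\sum_{j<k}(u_k^Tg_j)^2$ and $\tau_k^2=\sum_{j<k}(u_j^Tu_k)^2$. Multiply the first equation of (6) by $u_k^T$ and use $A_k=\sum_{j<k}g_ju_j^T$. This gives

$$1\le y(\tau_k+q_k^{-1/2}).$$

By (5), $|u_k^Th_k|\le\frac12-\frac34y^2$. The second equation of (6) therefore gives

$$\tfrac12\le yq_k^{-1/2}+\tfrac12-\tfrac34y^2,$$

that is, $y\le\frac43q_k^{-1/2}$. It follows that $\frac43\tau_k\ge q_k^{1/2}-\frac43q_k^{-1/2}>0$, and so

$$q_k-\tfrac83\le\tfrac{16}9\tau_k^2. \tag{7}$$

Next let $w$ be a unit vector and $v=(I-\Gamma^T)^{-1}w$, so that $\|v\|\le2$. By (5) and the second equation of (6),

$$\Big(\sum_{k\in\mathcal I}(w^Tu_k)^2\Big)^{1/2}\le2\Big(\frac1{\sqrt{12}}\cdot\frac1{\sqrt3}+\frac12\Big)=\frac43 .$$

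Taking $w=u_0,\dots,u_{n-1}$ shows that $\sum_{\mathcal I}\tau_k^2\le\frac{16}9n$. By (7), $\sum_{\mathcal I}(q_k-\frac83)\le3.2\,n$. If $\mathcal I$ is not empty, the assertion follows because $6-\frac83>3.2$. If it is empty, there is nothing to prove. $\square$

Now set $C_k=A_k-\frac12\Gamma$. We apply the Frobenius norm argument of [4] to $C_k$ on the span of the steps only, which removes the dependence on $N$.

**LEMMA 3.** *Let $n\ge m$ and $l=n-m+1$. Suppose that $u_n$ is defined and that $\|p_k\|\le\varepsilon$ for $m-1\le k<n$. Then*

$$\sum_{k=m}^n\|C_ku_k\|^2\le l\,\big[\|C_{m-1}\|^2+(\lambda/2+\varepsilon)^2\big].$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of $u_{m-1},\dots,u_n$. For $m-1\le k<n$ we have

$$C_{k+1}=C_kQ_k+\big((T_k-\tfrac12\Gamma)u_k+p_k\big)u_k^T,$$

and $Q_k$ commutes with $\Pi$. Hence

$$\|C_{k+1}\Pi\|_F^2\le\|C_kQ_k\Pi\|_F^2+(\lambda/2+\varepsilon)^2 .$$

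For $k=m-1$, the first term on the right is at most $l\|C_{m-1}\|^2$, since $Q_{m-1}\Pi$ is an orthogonal projector of rank at most $l$. For $k\ge m$, it equals $\|C_k\Pi\|_F^2-\|C_ku_k\|^2$. Add these $l$ inequalities and use $\|C_nu_n\|\le\|C_n\Pi\|_F$. $\square$

The last lemma turns these average bounds into a bound for a product of step ratios. A device of this kind was used for the BFGS method in [5], and for Broyden's method in [13]. Put $\gamma=(7/8)^{1/2}$.

**LEMMA 4.** *Let $x_0,\dots,x_m\in D_0$ be generated by (1), let $\varepsilon>0$, and let $\bar N(x^*,\varepsilon)\subset D_0$. Assume that*

(i) $\lambda^2+32\varepsilon^2\le1/4$;

(ii) $\nu_m^2\le\varepsilon^2/2$;

(iii) $\|C_{m-1}\|\le\lambda/2+10^{-3}$;

(iv) $e_m\le\varepsilon$ *and* $\|F(x_m)\|\le0.93\,(1-\lambda)\,\varepsilon\,(0.9)^{m-2}$.

*Then the iteration is well defined, and $e_k\le\gamma^{k-m}\varepsilon$ for all $k\ge m$.*

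*Proof.* By (i) and Cauchy's inequality, $\lambda+8\varepsilon\le\sqrt3/2<1$. In particular, $G$ is Lipschitz with constant less than one on $\bar N(x^*,\varepsilon)$, and $x^*$ is the only root there.

Suppose that the assertion holds for $m\le k\le n$ and that $F(x_n)\ne0$. Put $l=n-m+1$. By (3), $\|p_k\|\le\frac12(e_k+e_{k+1})\le\varepsilon$ for $m\le k<n$. By (ii), $\|p_{m-1}\|\le\varepsilon$, and

$$\nu_n^2\le\tfrac12\varepsilon^2+\tfrac12\sum_{k=m}^{n-1}(e_k^2+e_{k+1}^2)\le8\varepsilon^2 .$$

Thus Lemmas 2 and 3 apply, and $x_{n+1}$ is defined.

For $m\le k\le n$,

$$\|A_ku_k\|^2+\|h_k\|^2=\tfrac12\|\Gamma u_k\|^2+2\|C_ku_k\|^2 .$$

For $m\le k<n$ we also have $\|g_k\|^2\le\|h_k\|^2+\varepsilon+\varepsilon^2$. Lemma 3, (iii) and (i) now give

$$\begin{aligned}
S&:=\sum_{k=m}^n\|A_ku_k\|^2+\sum_{k=m}^{n-1}\|g_k\|^2+\|h_n\|^2\\
&\le l\,(\tfrac32\lambda^2+2\varepsilon+3\varepsilon^2+0.002)\le l\,(0.377+2\varepsilon-45\varepsilon^2)\le0.4\,l .
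\end{aligned} \tag{8}$$

The case $n=m$ of (8) shows that $\|A_mu_m\|\le2/3$.

Let $\hat q_k=q_k$ for $m<k\le n$, and let $\hat q_m=\sigma_m^2\|h_n\|^2/\|F(x_m)\|^2$. Then

$$\sigma_n^2\|h_n\|^2=\|F(x_m)\|^2\prod_{k=m}^n\hat q_k .$$

By (6) and (1),

$$\hat q_k^{1/2}(1-\|A_ku_k\|)\le\|g_{k-1}\|\quad(m<k\le n),\qquad \hat q_m^{1/2}(1-\|A_mu_m\|)\le\|h_n\| .$$

In particular $\hat q_m\le9/4$. For nonnegative $q,\alpha,\beta$, Cauchy's inequality shows that

$$q^{1/2}(1-\alpha)\le\beta\quad\text{implies}\quad q/(1+q)\le\alpha^2+\beta^2. \tag{9}$$

Consequently $\sum_{k=m}^n\hat q_k/(1+\hat q_k)\le S\le0.4\,l$.

For $q>0$ we have the identity

$$\log q=\log\tfrac13+\tfrac{16}3\Big(\frac q{1+q}-\frac14\Big)+\Phi(q),\qquad \Phi(q)=\log(3q)-4+\frac{16}{3(1+q)} .$$

The derivative $\Phi'(q)$ has the sign of $(3q-1)(q-3)$. Since $\Phi(1/3)=0$ and $\Phi(12)<0$, it follows that $\Phi\le0$ on $(0,12]$. For $q\ge12$, the inequality $\log(3q)\le\log75+q/25-1$ gives $\Phi(q)\le(q-6)/25$. By Lemma 2,

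$$\prod_{k=m}^n\hat q_k\le\big(\tfrac13e^{0.8}\big)^l\,e^{0.128(n-1)}=\big(\tfrac13e^{0.928}\big)^l\,e^{0.128(m-2)}\le\gamma^{2l}(0.9)^{-2(m-2)} .$$

(If $\hat q_m=0$, this bound is trivial.) By (iv), therefore,

$$\sigma_n\|h_n\|\le0.93(1-\lambda)\varepsilon\gamma^l.$$

Finally, the last equation of (4) can be written

$$(I-\Gamma)(x_{n+1}-x^*)=\big[G(x_n)-x^*-\Gamma(x_n-x^*)\big]-\sigma_nh_n .$$

Since $\varepsilon\le(1-\lambda)/8$, the bracket has norm at most

$$\tfrac12e_n^2\le\varepsilon^2\gamma^{l-1}/2\le0.07(1-\lambda)\varepsilon\gamma^l .$$

Hence $e_{n+1}\le\gamma^l\varepsilon$, which completes the induction. $\square$

**3. A Kantorovich-Type Theorem.** For $a<1/2$ and $b\le b^*(a)$, define

$$\kappa=1-\big((1-a)^2-2b\big)^{1/2},\qquad r=\kappa-a,\qquad R=r-b=ar+\tfrac12r^2=\tfrac12(\kappa^2-a^2).$$

Here $r/L$ is the usual Kantorovich radius. The condition $b\le b^*(a)$ says exactly that $\kappa\le1/2$.

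**THEOREM 1.** *There is an absolute constant $a_0<1/2$ with the following property. Assume (2) with $a<1/2$ and $b\le b^*(a)$, and let $\bar N(x_0,(r+R)/L)\subset D_0$. Then $F$ has exactly one root $x^*$ in this ball, and $L\|x^*-x_0\|\le r$. Suppose in addition that either*

(A) $4\kappa^2(1+50R^2)\le1$, *or*

(B) $a\ge a_0$.

*Then Broyden's method (1) is well defined, satisfies $L\|x_k-x^*\|\le R$ for $k\ge1$, and converges to $x^*$. In case (A),*

$$L\|x_k-x^*\|\le\tfrac58R\,(7/8)^{(k-2)/2}\qquad(k\ge2).$$

*Proof.* We use the normalization of Section 2. Then $\|G'(x)\|\le a+\|x\|$, so $G$ maps $\bar N(0,r)$ into itself and has Lipschitz constant $\kappa$ there. It therefore has a fixed point $x^*$ in that ball. Since $\kappa+R<1$, there is no other fixed point in $\bar N(0,r+R)$. Put

$$\xi=\|x^*\|,\qquad d=r-\xi\ge0 .$$

As $x_1=G(0)$, we have $\|x_1\|\le b$ and $e_1\le a\xi+\xi^2/2\le R$. Also $R\le r/2$, and hence $R\le b$. If the iteration stops at a root in $\bar N(0,r+R)$, that root is $x^*$, so we may disregard this possibility.

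*Step 1.* We first prove all the conclusions, including the rate, under the assumption

$$(\kappa-d/2)^2+50\kappa^2R^2\le1/4. \tag{10}$$

This is implied by (A).

Take $m=2$, $T_0=G[x_0,x_1]$ and $T_1=G[x_1,x^*]$. By (3), we obtain a reference sequence with

$$\lambda_0=a+b/2,\qquad \lambda_1=\lambda_0+\xi/2,\qquad \lambda=\lambda_1+R/2=\kappa-d/2 .$$

We shall apply Lemma 4 with $\varepsilon=\frac54\kappa R$. Then (i) is (10), and $\varepsilon\le\frac58R$.

Since $A_1=T_0u_0u_0^T$, we have

$$C_1=T_0(u_0u_0^T-\tfrac12I)+\tfrac12(T_0-\Gamma).$$

Thus $\|C_1\|\le\lambda/2$, which gives (iii).

Next, $\|A_1\|\le\lambda_0<1$ and $\|F(x_1)\|\le\lambda_0b$. So $x_2$ is defined, and

$$\|x_2\|\le b/(1-\lambda_0)\le r,$$

where we used $b=r(1-a-r/2)\le r(1-\lambda_0)$. Put $\ell=\lambda_0+r/2=\kappa-R/2$. We have

$$A_1u_1=T_0u_0u_0^Tu_1,\qquad g_1=T_0Q_0u_1+(G[x_1,x_2]-T_0)u_1,$$

and the last term has norm at most $r/2$. Therefore $\|A_1u_1\|^2+\|g_1\|^2\le\ell^2$. Since

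$$\frac{\|F(x_2)\|}{\|F(x_1)\|}=\frac{\|g_1\|}{\|u_1-A_1u_1\|},$$

(9) bounds this ratio by $\ell(1-\ell^2)^{-1/2}\le2\ell/\sqrt3$. Direct substitution gives $\lambda_0b=(1-\ell)R$. As $\ell\le\kappa\le1/2$, it follows that

$$\|F(x_2)\|\le\tfrac2{\sqrt3}\,\kappa(1-\kappa)R\le0.93(1-\kappa)\varepsilon,\qquad e_2\le\|F(x_2)\|/(1-\kappa)\le\varepsilon .$$

This gives (iv).

Finally, $p_0=0$ and $\|p_1\|\le e_2/2$. Since $R\le b$, we also have $\lambda\le2\lambda_1$. This gives (ii), and Lemma 4 completes Step 1.

*Step 2.* It remains to treat (B). If $d\ge13r^2$, then (10) holds, because $(\kappa-d/2)^2\le(1-d)/4$ and $50\kappa^2R^2\le25r^2/8$. So assume $d<13r^2$. We shall show that the iterates then follow the scalar secant method along the segment from $0$ to $x^*$.

Since $r\le1/2-a_0$, we may take $r$ as small as we please by the choice of $a_0$. All constants in the $O$-terms below are absolute. In particular, assume $a\ge1/4$ and $d\le r/2\le\xi$. Set

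$$u=x^*/\xi,\qquad \lambda=a+\xi\le\tfrac12-d,\qquad \omega=(rd)^{1/2}=O(r^{3/2}),\qquad \phi(t)=\xi-\int_t^\xi(a+s)\,ds .$$

We have $0\le b-\phi(0)\le d$. Integrating $G'$ along the segment gives, for $0\le t\le\xi$,

$$\|G(tu)\|\le\phi(t)+d,\qquad \|G(tu)-\xi u\|\le\xi-\phi(t)\le\tfrac12(\xi-t).$$

Apply the identity

$$\xi\|y-\phi u\|^2=(\xi-\phi)\|y\|^2+\phi\|y-\xi u\|^2-\xi\phi(\xi-\phi)$$

with $y=G(tu)$ and $\phi=\phi(t)\in[0,\xi]$. The right side is at most $(\xi-\phi)(2\phi d+d^2)$, and so

$$\|G(tu)-\phi(t)u\|^2\le2d(\xi-t). \tag{11}$$

Let $t_0=0$ and $t_1=\phi(0)$, and continue with the secant method for $t-\phi(t)=0$. The errors $z_k=\xi-t_k$ satisfy

$$r/8\le z_1\le\xi/2,\qquad 0<z_{k+1}=\frac{z_kz_{k-1}}{2(1-\lambda)+z_k+z_{k-1}}\le rz_k\quad(k\ge1).$$

Put $\mu_k=(t_{k+1}-t_k)/(t_k-t_{k-1})$. Then $0<\mu_1\le1$, $0<\mu_k\le2r$ for $k\ge2$, and

$$t_{k+1}=(1+\mu_k)\phi(t_k)-\mu_k\phi(t_{k-1}). \tag{12}$$

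By (11), the vectors $\psi_k=G(t_ku)-\phi(t_k)u$ satisfy

$$\|\psi_0\|\le\sqrt2\,\omega,\qquad \|\psi_k\|\le\omega r^{(k-1)/2}\quad(k\ge1).$$

Let $\theta=2/3$, and let $m$ be the first index with $z_m\le\omega\theta^m$. For small $r$ we have $m\ge2$, and $m$ is finite unless $\omega=0$. In the latter case put $m=\infty$.

*Step 3.* We claim that $x_k$ is defined for $k\le m$, and that $w_k=x_k-t_ku$ satisfies

$$\|w_k\|\le30\,\omega\theta^k. \tag{13}$$

For $k\ge2$, (13) implies $e_k=O(r^{3/2})$. Thus $e_k\le r/4\le R$, and $x_k\in D_0$.

The claim holds for $k=0,1$, since $w_0=0$ and $w_1=\psi_0$. Suppose that it holds up to $k$, where $1\le k<m$. For $j<k$,

$$s_j=(z_j-z_{j+1})u+w_{j+1}-w_j,\qquad z_j-z_{j+1}\ge z_j/2 .$$

Hence $\|u_j-u\|\le240\,\omega\theta^j/z_j$. This is zero if $\omega=0$, and it is $O(r^{1/2})$ for $j=0$. If $m$ is finite and $1\le j\le m-2$, the definition of $m$ gives $\omega\theta^j/z_j\le(r/\theta)^{m-1-j}$. Therefore

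$$\sum_{j<k}\|u_j-u\|=O(r^{1/2}),\qquad \sum_{j\le k}e_j=O(r).$$

Put $A_*=\Gamma uu^T$. Then

$$A_{j+1}-A_*=(A_j-A_*)Q_j+(G[x_j,x_{j+1}]-A_*)u_ju_j^T .$$

The last term has norm at most $\frac12(e_j+e_{j+1})+\|u_j-u\|$. Also $\|(A_0-A_*)Q_0\|\le\|u_0-u\|$. Summation gives

$$\|A_k-A_*\|=O(r^{1/2}). \tag{14}$$

We have $\|(I-A_*)^{-1}\|\le2$. If $y=(I-A_*)^{-1}(\Gamma-A_*)w$, then

$$y=\Gamma\big(uu^Ty+(I-uu^T)w\big),$$

so that $\|y\|^2\le\frac14(\|y\|^2+\|w\|^2)$ and $\|y\|\le\|w\|/\sqrt3$. By (14), for small $r$,

$$\|B_k^{-1}\|\le3,\qquad \|B_k^{-1}(\Gamma-A_k)\|\le0.6 .$$

In particular, $x_{k+1}$ is defined.

Let $\hat w_k=(1+\mu_k)w_k-\mu_kw_{k-1}$, so that $s_k-\mu_ks_{k-1}=w_{k+1}-\hat w_k$. The secant equation $A_ks_{k-1}=G(x_k)-G(x_{k-1})$ and (4) give

$$x_{k+1}=(1+\mu_k)G(x_k)-\mu_kG(x_{k-1})+A_k(w_{k+1}-\hat w_k).$$

Substitute $G(x_j)=\phi(t_j)u+\psi_j+\Gamma w_j+O(r\|w_j\|)$ and use (12). The result is

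$$B_kw_{k+1}=(\Gamma-A_k)\hat w_k+(1+\mu_k)\psi_k-\mu_k\psi_{k-1}+O\big(r(\|w_k\|+\|w_{k-1}\|)\big).$$

For $k=1$ this gives

$$\|w_2\|\le\big(1.2\sqrt2+3(2+\sqrt2)+O(r)\big)\omega\le13\,\omega\le30\,\omega\theta^2 .$$

For $k\ge2$ it gives

$$\|w_{k+1}\|\le\big(18+O(r^{1/2})\big)\omega\theta^k\le30\,\omega\theta^{k+1}.$$

This proves the claim.

*Step 4.* If $\omega=0$, then $x_k=t_ku\to x^*$ and we are done. Otherwise, put $y_k=t_ku$ for $k<m$ and $y_k=x^*$ for $k\ge m$. By (3),

$$T_k=G[y_k,y_{k+1}],\qquad \lambda_k=a+\tfrac12(\|y_k\|+\|y_{k+1}\|)$$

form a reference sequence with final value $\lambda=a+\xi$. We have $x_0=y_0$, and $\|x_k-y_k\|\le31\,\omega\theta^k$ for $k\le m$.

We apply Lemma 4 with $\varepsilon=100\,\omega$, which is at most $R$ for small $r$. Condition (i) holds for small $r$, since $\lambda^2\le\frac14-\frac d2$ and $32\varepsilon^2=O(rd)$. As $\lambda\le2\lambda_j$, (3) gives

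$$\nu_m^2\le2\cdot31^2\omega^2\sum_{k\ge1}\theta^{2k}\le\varepsilon^2/2,$$

which is (ii). Condition (iii) follows from (14) with $k=m-1$, because $\|A_*-\frac12\Gamma\|\le\lambda/2$. Finally,

$$\|F(x_m)\|\le2e_m\le62\,\omega\theta^m\le28\,\omega\theta^{m-2},$$

which gives (iv). Lemma 4 completes the proof. $\square$

For fixed $a<1/2$, condition (A) holds for all small $b$, since $\kappa\to a$ and $R\to0$ as $b\to0$. The following special case is easier to check.

**COROLLARY 1.** *Condition (A) holds whenever $a<1/2$ and $(1-a)^2-2b\ge1/3$. In particular, it holds if $B_0=J(x_0)$, $a=0$ and $b\le1/3$.*

*Proof.* We have $\kappa^2\le(1-1/\sqrt3)^2<0.17864$, and $50R^2\le12.5\,\kappa^4<0.39891$. Finally, $4(0.17864)(1.39891)<1$. $\square$

Corollary 1 contains the convergence statement for Broyden's method in [8, Theorem 3]. Indeed, the conditions there imply

$$(1-a)^2-2b\ge(3-2a-5a^2)/4\ge4/9 .$$

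The ball required there has normalized radius $t$ satisfying $t=b+3at+2t^2$. This forces $t\ge r$, and then $t\ge b+3R>r+R$. So that ball contains ours.

**4. Breakdown Above the Critical Curve.** We begin with linear systems. The product formula for the inverse matrices used in the next proof is known; see [9].

**LEMMA 5.** *Let $\lambda>1/2$. There are an integer $n$, a unit vector $u_0\in\mathbb R^{n+1}$, and matrices $M=M(\zeta)$, $0<\zeta\le1$, with $\|M\|\le\lambda$ and the following properties. Apply (1) to $F(w)=w-Mw-u_0$, starting from $w_0=0$ and $B_0=I$. Then $w_0,\dots,w_{n+1}$ are defined, are independent of $\zeta$, and are not roots. If $\zeta=1$, then $B_{n+1}$ is singular. If $\zeta<1$, then $w_{n+2}$ is defined, and $\|w_{n+2}\|\to\infty$ as $\zeta\to1$.*

*Proof.* Choose $0<c<1$ and $\rho>1-c$ such that

$$\Theta=c+\frac{1-c^2}{2\rho}>\frac1\lambda .$$

This is possible because, at $\rho=1-c$, the value of $\Theta$ is $c+(1+c)/2$, which tends to $2$ as $c\to1$.

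Let $v_0,\dots,v_n$ be an orthonormal basis. Define

$$u_0=f_0=v_0,\qquad f_k=(1-c^2)^{1/2}v_k,\qquad u_k=cu_{k-1}+f_k\quad(1\le k\le n).$$

Then $u_j^Tu_k=c^{|j-k|}$. Put

$$\rho_0=\rho/(1-c^2),\qquad \rho_k=\rho\quad(k\ge1),\qquad \pi_n=\prod_{k<n}(c+\rho_k).$$

Since $c+\rho>1$, we have $\pi_n\to\infty$. The vectors $y_k=cu_k+f_k/\rho_k$, $k<n$, form a basis of the orthogonal complement of $v_n$. We may therefore define $M$ by

$$My_k=u_{k+1}\quad(k<n),\qquad Mf_n=\zeta u_0/\pi_n .$$

To estimate $\|M\|$, let $y=\sum_{k<n}\alpha_ky_k$ and $w=\sum_{k<n}\alpha_ku_k$. Then $\|My\|=\|w\|$. The number $u_j^Tf_k/\rho_k$ is zero for $j<k$, and equals $(1-c^2)c^{j-k}/\rho$ for $j\ge k$. Hence

$$w^Ty=c\|w\|^2+\frac{1-c^2}{2\rho}\Big(\|w\|^2+\sum_k\alpha_k^2\Big)\ge\Theta\|w\|^2 .$$

Thus $\|My\|\le\|y\|/\Theta$, and

$$\|M\|\le\Theta^{-1}+\pi_n^{-1}(1-c^2)^{-1/2}.$$

Fix $n\ge1$ so large that the right side is at most $\lambda$.

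We show by induction that, for $k\le n$, the matrix $B_k$ is nonsingular and $s_k=\sigma_ku_k$, where $\sigma_0=1$ and $\sigma_{k+1}=\rho_k\sigma_k$. This is clear for $k=0$. If it holds up to $k$, then $M-A_{k+1}=MQ_0\cdots Q_k$. Since $Q_0\cdots Q_{j-1}u_j=f_j$, we obtain $g_k=Mf_k$. For $k<n$ we also obtain

$$B_{k+1}u_{k+1}=u_{k+1}-M(u_{k+1}-f_{k+1})=u_{k+1}-cMu_k=g_k/\rho_k .$$

Consequently

$$B_k=B_{k+1}+g_ku_k^T=B_{k+1}(I+\rho_ku_{k+1}u_k^T),$$

so $B_{k+1}$ is nonsingular. By (4), $s_{k+1}=\rho_k\sigma_ku_{k+1}$, which completes the induction.

Write $H_k=B_k^{-1}$, so that $H_{k+1}=(I+\rho_ku_{k+1}u_k^T)H_k$. The vector $H_ku_0$ lies in the span of $u_0,\dots,u_k$, on which $u_{k+1}^T$ and $cu_k^T$ agree. Hence

$$u_{k+1}^TH_{k+1}u_0=(c+\rho_k)\,u_k^TH_ku_0 .$$

It follows that $u_n^TH_nu_0=\pi_n$, that is, $u_n^TH_ng_n=\zeta$.

Now $F(w_{n+1})=-\sigma_ng_n\ne0$ and $B_{n+1}=B_n-g_nu_n^T$. Therefore $\det B_{n+1}=(1-\zeta)\det B_n$. For $\zeta<1$, the next step is $\sigma_nH_ng_n/(1-\zeta)$, whose norm is at least $\sigma_n\zeta/(1-\zeta)$. $\square$

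We now construct a nonlinear problem whose first steps carry the iteration into a region where this linear example takes over.

**THEOREM 2.** *Let $a\ge0$ and $b>0$, and suppose that $a\ge1/2$ or $b>b^*(a)$. Then there are a dimension $N$ and a $C^\infty$ map $F:\mathbb R^N\to\mathbb R^N$ with the following properties. The hypotheses (2) hold with $D_0=\mathbb R^N$, $x_0=0$, $B_0=I$ and $L=1$, and Broyden's method reaches a singular matrix $B_k$ at a point where $F(x_k)\ne0$. Alternatively, $F$ can be chosen so that the iteration reaches a point outside any prescribed ball without meeting a singular matrix first.*

*Proof.* The hypotheses (2) are upper bounds and $b^*(1/2)=0$. So we may assume $a\le1/2$ and $b>b^*(a)$.

Choose $\ell<1$ close to $1$, and $\xi$ slightly larger than $(1/2-a)/\ell$. Put

$$\lambda=a+\ell\xi,\qquad t_1=\xi(1-a)-\ell\xi^2/2 .$$

In the limit, $\lambda\to1/2$, $t_1\to b^*(a)$ and $\xi-t_1\to(1/4-a^2)/2$. We can therefore arrange that

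$$1/2<\lambda\le0.55,\qquad 0<\xi\le0.6,\qquad 0<t_1\le b,\qquad 0<\xi-t_1\le1/6 .$$

Take $n$, $u_0$ and $M$ from Lemma 5 for this $\lambda$. Write points of $\mathbb R^{n+2}$ as $x=(t,w)$ with $w\in\mathbb R^{n+1}$, and put

$$x^*=(\xi,0),\qquad \hat M=\operatorname{diag}(1,M/\lambda),\qquad P(t,w)=\big(\tfrac12(t^2-\|w\|^2),\,tw\big).$$

Then $\|\hat M\|=1$ and $\|P(x)\|=\|x\|^2/2$. The derivative $P'(t,w)$ is $tI$ plus a skew-symmetric matrix of norm $\|w\|$. Thus $\|P'(x)\|=\|x\|$. Since $P'$ is linear, its Lipschitz constant is $1$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$, and equal to $1$ on $[0,\infty)$. Put

$$\chi(s)=\chi_0\big(T^{-1}\log(2s/\xi)\big)\quad(s>0),\qquad \chi(0)=0 .$$

Both $s\chi'(s)$ and $s^2\chi''(s)$ are $O(1/T)$. Hence the second derivative of $y\mapsto\chi(\|y\|)P(y)$ has norm at most $1+O(1/T)$. For large $T$, the map

$$G_0(x)=x^*+\hat M\big[\lambda(x-x^*)+\ell\,\chi(\|x-x^*\|)P(x-x^*)\big]$$

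therefore has a derivative with Lipschitz constant less than $1$. It is affine near $x^*$, and

$$G_0(0)=(t_1,0),\qquad G_0'(0)=a\hat M .$$

Apply (1) to $x-G_0(x)$. The iterates $(t_k,0)$ stay on the first axis. The numbers $t_k$ are the secant iterates, starting from $t_0=0$ and $t_1$, for

$$f(t)=(1-\lambda)(t-\xi)-\tfrac12\ell\,\chi(|t-\xi|)(t-\xi)^2 .$$

For $k\ge1$ we have $B_k=\operatorname{diag}(f[t_{k-1},t_k],I)$, where the brackets denote a divided difference. Since $|f''|\le1$, the error formula for the secant method gives

$$|t_{k+1}-\xi|\le\frac{|t_k-\xi|\,|t_{k-1}-\xi|}{2|f[t_{k-1},t_k]|}.$$

We have $f[t_0,t_1]\ge1-\lambda\ge0.45$, and $f'\ge1/4$ for $|t-\xi|\le1/6$. Thus the error is multiplied by at most $2/3$ at the step $k=1$, and by at most $1/3$ at each later step. All the divided differences are positive.

Once two consecutive iterates lie in the interval around $\xi$ on which $f$ is affine, the next iterate is $\xi$. So there is a first index $m$ with $x_m=x^*$.

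Choose an open ball $V$ about $x^*$ on which $G_0$ is affine and which excludes $x_0,\dots,x_{m-1}$. Let $\varphi$ be a smooth function with support in $V$, equal to $1$ on a smaller ball $V'$ about $x^*$. Define

$$F(x)=x-G_0(x)-\tau\varphi(x)(0,u_0).$$

For small $\tau>0$, this map satisfies (2), and the iterates $x_0,\dots,x_m$ are unchanged. The matrix $B_m$ changes only in the lower entries of its first column, so that

$$B_m=\begin{pmatrix}f[t_{m-1},t_m]&0\\ *&I\end{pmatrix}.$$

For $(\xi,w)\in V'$ we have

$$F(\xi,w)=(0,\;w-Mw-\tau u_0).$$

While the iterates remain in $V'$, each further step therefore has first component zero, and each update changes only the lower right block. That block evolves exactly as in Lemma 5.

Take $\tau$ so small that $(\xi,\tau w_j)\in V'$ for $j\le n+1$. This choice is independent of $\zeta$. Then $x_{m+j}=(\xi,\tau w_j)$ for these $j$. The value $\zeta=1$ gives the first assertion, and values of $\zeta$ slightly below $1$ give the second. $\square$

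**5. Concluding Remarks.** Theorems 1 and 2 show that $1/2$ is the best possible replacement for Dennis's bound $1/3$ on $a$, among theorems valid in all dimensions. For $a_0\le a<1/2$, they show that $b\le b^*(a)$ is the exact condition for such a theorem. We have not optimized $a_0$, and the value produced by the proof is extremely close to $1/2$.

When $B_0=J(x_0)$, the best dimension-free constant lies between $1/3$ and $3/8$. In particular, for every $b\in(3/8,1/2]$ there is a problem on which Kantorovich's theorem guarantees the convergence of Newton's method, while Broyden's method breaks down. We expect $b^*(a)$ to be the exact boundary for every $a<1/2$, but we have not proved this.

The dimension in Theorem 2 depends on $a$ and $b$, so larger regions may be valid for fixed $N$. The theorem concerns unit steps only, and says nothing against safeguards such as those of Moré and Trangenstein [6].

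**References**

1. I. K. Argyros and S. George, "On the convergence of Broyden's method with regularity continuous divided differences and restricted convergence domains," *J. Nonlinear Funct. Anal.*, 2017.
2. C. G. Broyden, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
3. C. G. Broyden, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.
4. C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
5. R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.
6. J. J. Moré and J. A. Trangenstein, "On the global convergence of Broyden's method," *Math. Comp.*, v. 30, 1976, pp. 523–540.
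7. X. Chen, "On the convergence of Broyden-like methods for nonlinear equations with nondifferentiable terms," *Ann. Inst. Statist. Math.*, v. 42, 1990, pp. 387–401.
8. J. E. Dennis, Jr., "On the convergence of Broyden's method for nonlinear systems of equations," *Math. Comp.*, v. 25, 1971, pp. 559–567.
9. P. Deuflhard, R. Freund and A. Walter, "Fast secant methods for the iterative solution of large nonsymmetric linear systems," *Impact Comput. Sci. Engrg.*, v. 2, 1990, pp. 244–276.
10. P. Deuflhard and G. Heindl, "Affine invariant convergence theorems for Newton's method and extensions to related methods," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 1–10.
11. A. Galperin, "Broyden's method for operators with regularly continuous divided differences," *J. Korean Math. Soc.*, v. 52, 2015, pp. 43–65.
12. C. T. Kelley and E. W. Sachs, "A new proof of superlinear convergence for Broyden's method in Hilbert space," *SIAM J. Optim.*, v. 1, 1991, pp. 146–150.
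13. D. Lin, H. Ye and Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.
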